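# THE TWO-ARMED BANDIT WITH FINITE MEMORY WHEN ONLY THE LAST FEW CHOICES ARE REMEMBERED

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Two coins have different probabilities of heads, both strictly between 0 and 1. A rule remembers its last $r$ outcomes but only the last $k$ coins it chose. For fixed coins and fixed $k$, as $r\to\infty$, the least attainable frequency of the worse coin is

- $\Theta(1/r)$ if $k=0$,
- $\exp(-\Theta(r))$ if $k=1$,
- $\exp(-\Theta(2^r/\sqrt r))$ if $k=2$,
- $\exp(-\Theta(2^r))$ if $k\ge3$.

For $k=2$ its logarithm is found to within $O(r)$.

Among rules, randomized or not, that decide whether to switch from the last $r$ outcomes alone, Robbins' rule is exactly optimal for every $r$ when the two probabilities sum to at least 1. Otherwise it is not optimal for large $r$.

## 2. The problem and the rules

One of the coins $A,B$ has probability $p_1$ of heads and the other $p_2$, where $0<p_2<p_1<1$. *Labeling* $A$ means that $A$ is the better coin. Put $q_i=1-p_i$ and

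$$\Delta=p_1-p_2,\qquad \kappa=\min(p_2,q_1),\qquad \ell=\max\Big(\frac{p_1}{p_2},\frac{q_2}{q_1}\Big),\qquad \gamma=\frac{p_1q_2}{p_2q_1}.$$

Note that $\ell=q_2/q_1$ exactly when $p_1+p_2\ge1$. We identify heads $H$ with 1 and tails $T$ with 0. Unnamed positive constants, including those implied by $O$ and $\Theta$, may depend on $p_1,p_2,k$, but not on $r$ or the rule.

A *$(k,r)$-rule* chooses the next coin with probabilities depending only on the last $k$ coins and the last $r$ outcomes. Its *loss* $\mu$ is the limiting expected frequency of the worse coin, for the least favorable labeling and initial memory. Equivalently, $\mu$ is the largest such frequency over all stationary laws. The corresponding proportion of heads is $p_1-\Delta\mu$. Let $\mu(k,r)$ be the infimum of the loss over $(k,r)$-rules.

Robbins [8] posed the problem with $k=r$ and proposed a rule with loss

$$\frac1{1+(q_2/q_1)^r}.\tag{2.1}$$

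Isbell [5] and Smith and Pyke [12] improved on it with longer tests of the idle coin. Samuels [10] improved all these rules by starting each test only with small probability. His version of the Smith–Pyke memory wheel has loss $\exp(-\Theta(2^r))$. Geiger, Eloy and Wyart [3] give another rule of this order, using a conjecture on necklaces. These works evaluate particular rules. The general lower bound of Cover and Hellman [2] counts only memory states, and gives $\exp(-O(2^{r+k}))$.

Our question comes from Section 4 of [10]. Samuels observes there that Robbins' rule needs only the outcomes: it changes coins whenever the last $r$ of them are tails. Call a $(1,r)$-rule a *switch rule* if the probability $f(w)$ of changing coins depends only on the word $w$ of the last $r$ outcomes. Samuels' randomized Robbins rule is not of this kind, since it must know whether it has just switched. It is a $(2,r)$-rule. Is that extra knowledge needed, and how much is each remembered coin worth?

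**THEOREM 1.** *Let $r\ge1$.*

*(a) Every switch rule has $\mu\ge1/(1+\ell^r)$. Hence Robbins' rule is optimal among switch rules when $p_1+p_2\ge1$.*

*(b) For all $p_1,p_2$, the infimum of $\mu$ over switch rules is the least of the finitely many numbers (3.1) below. It is approached by rules which randomize after only one word of outcomes.*

*(c) If $p_1+p_2<1$, this infimum is smaller than (2.1) by a factor exponential in $r$, for large $r$.*

*(d) Every $(1,r)$-rule has $\mu\ge\ell^{-r}/4$.*

**THEOREM 2.** *With $M=\binom{r-3}{\lfloor (r-2)/2\rfloor}\sim 2^{r-2}/\sqrt{2\pi r}$,*

$$\log\mu(2,r)=-M\log\gamma+O(r).$$

*For each fixed $k\ge3$, $-\log\mu(k,r)=\Theta(2^r)$. These rates are attained by rules which do not depend on $p_1,p_2$.*

**THEOREM 3.** *Every $(0,r)$-rule has $\mu\ge1/(2+2r\Delta)$. There are nonrandomized $(0,r)$-rules, not depending on $p_1,p_2$, with $\mu=O(1/r)$.*

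In proving lower bounds we assume that all choice probabilities lie in $(0,1)$, so that the memory is an irreducible Markov chain. This is no restriction. Mix the rule with a fair choice and let the weight of the latter tend to 0. Every limit of the stationary laws is stationary for the original rule.

## 3. The performance of rules which remember one coin

In this section a state is a pair $(c,u)$, where $c$ is the coin about to be tossed and $u$ is the word of the last $r-1$ outcomes. If the next outcome is $y$, write $w=uy$, and let $u'$ be $w$ without its first letter.

For any word $v$ with $i$ heads and $j$ tails, put $P_{\min}(v)=p_2^iq_1^j$ and $P_{\max}(v)=p_1^iq_2^j$. However the coins are chosen, the probability that a given stretch of tosses spells $v$ lies between these numbers. Their ratio is at most $\ell^{i+j}$.

**The rules.** Fix a set $G$ of words of length $r-1$, a word $w_0$ of length $r$, and $\varepsilon>0$. Keep a *base* coin. Toss it when $u\notin G$, and toss the other coin when $u\in G$. Whenever the last $r$ outcomes spell $w_0$, change the base with probability $\varepsilon$. This is a switch rule, because whether the coin changes is determined by $1_G(u)$, $1_G(u')$ and whether the base changes.

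Let $\pi^-$ be the stationary law of the outcomes when the base is permanently the better coin. Let $\pi^+$ be the law when it is permanently the worse coin. As $\varepsilon\to0$, any limit of the stationary laws of the rule is a mixture of these two regimes. Changes of base occur equally often in both directions, so the weights are proportional to $\pi^+(w_0)$ and $\pi^-(w_0)$ respectively. The loss therefore tends to

$$V(G,w_0)=\frac{\pi^+(w_0)\,\pi^-(G)+\pi^-(w_0)\,(1-\pi^+(G))}{\pi^+(w_0)+\pi^-(w_0)}.\tag{3.1}$$

**Proof of (a) and (b).** Take any switch rule. Number the coins so that 1 is the better, and let $\bar c$ be the coin other than $c$. The Poisson equation of the chain (Howard's equation for relative values [4]) provides a function $h$ with

$$h(c,u)+\mu=1_{\{c=2\}}+\sum_yP_c(y)\big[(1-f(w))h(c,u')+f(w)h(\bar c,u')\big].$$

Let $h^-(u)$ and $h^+(u)$ be the smaller and the larger of $h(1,u)$ and $h(2,u)$. Put $G=\{u:h(2,u)<h(1,u)\}$. Let $c^-(u)$ be coin 2 on $G$ and coin 1 off $G$, and let $c^+(u)$ be the other coin.

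For given $w$, the two square brackets, one for each $c$, are convex combinations of $h^-(u')$ and $h^+(u')$. Their sum is $h^-(u')+h^+(u')$. So there is a single function $\lambda\ge0$ such that

$$h^-(u)+\mu=1_G(u)+\sum_yP_{c^-(u)}(y)\,[h^-(u')+\lambda(w)],$$

$$h^+(u)+\mu=1-1_G(u)+\sum_yP_{c^+(u)}(y)\,[h^+(u')-\lambda(w)].$$

Average the first equation under the law $\pi^-$ belonging to this $G$, and the second under $\pi^+$. The functions $h^\pm$ cancel, leaving

$$\mu=\sum_w\pi^-(w)\,[1_G(u)+\lambda(w)],\qquad 1-\mu=\sum_w\pi^+(w)\,[1_G(u)+\lambda(w)].\tag{3.2}$$

Thus $\mu$ and $1-\mu$ are expectations of the same nonnegative function of $r$ outcomes. Since $\pi^+(w)\le\ell^r\pi^-(w)$, we get $1-\mu\le\ell^r\mu$. This is (a).

Next let $\beta$ be the minimum of $\pi^-(w)/(\pi^-(w)+\pi^+(w))$, attained at $w_0$. Adding the equations (3.2) gives $\sum(\pi^-+\pi^+)\lambda=1-\pi^-(G)-\pi^+(G)$. Hence

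$$\mu\ge\pi^-(G)+\beta\,[1-\pi^-(G)-\pi^+(G)]=V(G,w_0).$$

Since each number (3.1) is approached by a switch rule, (b) follows. ∎

**Proof of (c).** Let $1\le a<r$ and $w_0=T^aH^{r-a}$. Let $G$ consist of the words ending in $T^aH^i$ for some $i\ge0$.

Stationarity gives $\pi^\pm(T^aH)=\pi^\pm(HT^a)$. After $HT^j$ with $1\le j<a$ the base is tossed, so

$$\pi^-(T^aH)=\pi^-(HT)\,q_1^{a-1},\qquad \pi^+(T^aH)=\pi^+(HT)\,q_2^{a-1},$$

and $\pi^\pm(HT)\ge\kappa^2$. All the heads in $w_0$ come from the coin which is not the base. Also $\pi^-(G)\le\pi^-(T^aH)/(p_2q_2)$. Therefore

$$V\le\pi^-(G)+\frac{\pi^-(w_0)}{\pi^+(w_0)}\le C\Big[q_1^a+\Big(\frac{q_1}{q_2}\Big)^a\Big(\frac{p_2}{p_1}\Big)^{r-a}\Big].$$

Take $a=\lfloor\eta r\rfloor$, with $\eta<1$ so close to 1 that $q_1^\eta<q_1/q_2$. Since $p_2/p_1<q_1/q_2$, both terms are exponentially smaller than $(q_1/q_2)^r$. ∎

**Proof of (d).** Let $K_\theta$ and $\pi_\theta$ be the transition matrix and stationary law under labeling $\theta$. Put $\underline\pi(x)=\min_\theta\pi_\theta(x)$, and let $\theta(x)$ attain the minimum. Then $\sum_x\underline\pi(x)\le2\mu$.

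Call $(c,u)$ *heavy* if $\max_\theta\pi_\theta(c,u)\ge P_{\min}(u)/2$. If $(c,u)$ is not heavy, then $\underline\pi(\bar c,u)\ge P_{\min}(u)/2$.

Define an auxiliary chain on the heavy states. From $x$ it moves according to $K_{\theta(x)}$, except that a move to a non-heavy $(c,u)$ is redirected to $(\bar c,u)$. Let $\nu$ be its stationary law on one closed communicating class. Then

$$\nu(c,u)\le P_{\max}(u)\le\ell^{r-1}P_{\min}(u).$$

Let $\xi$ be the minimum of $\underline\pi/\nu$ on the class, attained at $x'=(c',u')$. Suppose that $\xi<\ell^{-r}/2$. Then $\underline\pi(x')<P_{\min}(u')/2$, so no move is redirected to $x'$. With $\theta=\theta(x')$,

$$\sum_x\pi_\theta(x)K_\theta(x,x')=\underline\pi(x')=\xi\nu(x')=\sum_x\xi\nu(x)K_{\theta(x)}(x,x').$$

Compare the two sums at a predecessor $x=(c,u)$ of $x'$ in the class. If $\theta(x)=\theta$, the left term is at least the right one. If $\theta(x)\ne\theta$, it is strictly larger, because $\pi_\theta(x)\ge P_{\min}(u)/2$ and $K_\theta\ge K_{\theta(x)}/\ell$. So every such predecessor has $\theta(x)=\theta$ and $\underline\pi(x)=\xi\nu(x)$.

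Repeating the argument, we find that this holds throughout the class and that none of its moves is redirected. The class is then closed for the original chain, so it contains every state. Summing $\pi_\theta=\xi\nu$ gives $\xi=1$, a contradiction. Hence $2\mu\ge\xi\ge\ell^{-r}/2$. ∎

**COROLLARY.** *If a switch rule is at least as good as Robbins' rule for all $p_1,p_2$, it has the same loss for all $p_1,p_2$.*

**Proof.** Its loss is a maximum of finitely many rational functions of $(p_1,p_2)$, one for each closed class. By (a), the maximum equals (2.1) on the open set $p_1+p_2>1$. One of the functions is therefore identical with (2.1). ∎

So a uniform improvement like Samuels' is impossible among switch rules.

## 4. The performance of rules which remember two or more coins

**The rules.** We use a wheel, as Smith and Pyke do, but one made of outcomes rather than coins. As in Samuels' rules, tests are started rarely.

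Let $k\ge2$. Take outcomes $z_1,\dots,z_L$ and bits $\delta_1,\dots,\delta_L$, with $\delta_1=\dots=\delta_r=0$ and $\delta_{r+1}=1$, such that

- (i) $\delta_{r+1},\dots,\delta_L$ contains no $k$ equal consecutive terms;
- (ii) the words $z_{t-r+1}\cdots z_{t-k}$, for $r<t<L+k$, are distinct.

The rule is *at rest* when its last $k$ coins agree. That coin is the *incumbent*, and the other is the *challenger*. At rest it tosses the incumbent, except that after the outcomes $w=z_1\cdots z_r$ it starts a test with probability $\varepsilon\le1/2$.

Number the tosses of the test $r+1,\dots,L$. Toss $t$ uses the challenger if $\delta_t=1$ and the incumbent otherwise. At the first outcome that differs from $z_t$, the test fails, and the incumbent is tossed until rest is reached. If all outcomes agree, the test is passed, and the challenger is tossed until rest is reached.

This is a $(k,r)$-rule. By (i), rest does not occur during a test. If the test ends at toss $t_0$, rest is reached by toss $t_0+k$. After any toss $t$ between the start of the test and the return to rest, the oldest $r-k$ remembered outcomes therefore agree with $z$, and the oldest remembered coin agrees with $\delta$. By (ii), the memory determines $t$, hence the incumbent, and hence the next choice. In memory states which cannot arise in this way, repeat the last coin. Rest is then reached from every initial memory.

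Let $t_1$ and $t_2$ be the probabilities that the better and the worse coin pass as challenger. The incumbents at successive tests form a two-state Markov chain, with stationary weights proportional to $t_1$ and $t_2$.

Let $P_i(w)$ be the probability that $r$ tosses of coin $i$ spell $w$. With incumbent $i$, the mean wait for the first occurrence of $w$ is at most $r/P_i(w)$, and the mean recurrence time is $1/P_i(w)$. So the mean wait for a test lies between $(\varepsilon^{-1}-1)/P_i(w)$ and $(\varepsilon^{-1}-1+r)/P_i(w)$. Since $P_1(w)\le\gamma^rP_2(w)$,

$$\frac{\mu}{1-\mu}\le(1+2r\varepsilon)\,\gamma^r\,\frac{t_2}{t_1}+2\varepsilon(L+k)\Big(1+\frac{t_2}{t_1}\Big).\tag{4.1}$$

With $\varepsilon=\exp(-3^r)$ the second term is negligible in both cases below.

*Two coins.* Put $n=r-2\ge2$. Form a directed graph with an edge $(s,x)$ for each $s\in\{0,1\}$ and each $x\in\{0,1\}^n$ having more than $n/2$ ones. This edge leads from $(1-s,x_1\cdots x_{n-1})$ to $(s,x_2\cdots x_n)$. In-degrees equal out-degrees. Appending ones leads from any edge to the cycle formed by the two edges with $x=1^n$. So there is an Euler circuit, of length $2N$ say. (For such circuits without the coordinate $s$, see [11].)

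Let $s_t$ be the first coordinate of the $t$th edge and $e_t$ the last letter of its word, numbered periodically so that $s_{r+1}=1$. Put $z_t=e_t$ if $s_t=1$, and $z_t=1-e_t$ if $s_t=0$.

The $2N$ words of length $n$ in a period of $z$ are distinct. For positions of equal parity, this holds because the edges are distinct. For positions of opposite parity, equal words would come from complementary words $x$, which cannot both have more than $n/2$ ones. Thus (i) and (ii) hold with $L=r-1+2N$ and $\delta_t=s_t$ for $t>r$.

For each value of $s$, the edges ending in 1 outnumber those ending in 0 by $\binom{n-1}{\lfloor n/2\rfloor}=M$. A full period therefore contributes $(p_1/p_2)^M(q_2/q_1)^M=\gamma^M$ to $t_1/t_2$. The test omits one toss of the period, so

$$t_1/t_2\ge\gamma^{M-1}.\tag{4.2}$$

With (4.1), this gives $\log\mu(2,r)\le-M\log\gamma+O(r)$.

*Three coins.* Put $n=r-3\ge2$, and let $z$ run around a de Bruijn cycle of order $n$. Half of its $2^n$ adjacent pairs are unequal. So one of the two ways of cutting it into consecutive pairs yields at least $2^{n-2}$ unequal pairs.

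Use both coins in each pair, and in an unequal pair give the head to the challenger. Start the test at a toss of the challenger, and take $L=r+2^n-2$. Then (i) and (ii) hold with $k=3$. An unequal pair contributes $\gamma$ to $t_1/t_2$ and an equal pair contributes 1, so $t_1/t_2\ge\gamma^{2^{n-2}-2}$. Hence, for $k\ge3$,

$$\log\mu(k,r)\le-2^{r-5}\log\gamma+O(r).$$

**The lower bound for $k\ge3$.** A bound of the Cover–Hellman type suffices. By the Markov chain tree theorem, the stationary probabilities of a chain with $S=2^{k+r}$ states are proportional to sums of products of $S-1$ transition probabilities. Changing the labeling changes each factor by a ratio of at most $\ell$, and so each stationary probability by a ratio of at most $\ell^{2S}$. Thus $1-\mu\le\ell^{2S}\mu$.

**The lower bound for $k=2$.** Take any $(2,r)$-rule with $r\ge4$. Start it with last coins $AA$ and last outcomes $w$. Let $\phi_\theta(w)$ be the probability, under labeling $\theta$, that the next state with two equal coins has coins $BB$.

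**LEMMA 1.** *$\phi_B(w)\le\Lambda\,\phi_A(w)$ for all $w$, where $\Lambda=\gamma^Me^{O(r)}$.*

**Proof.** The probability of first tossing $B$ does not depend on $\theta$, so we condition on that choice. Play then proceeds in *rounds*. Coin $B$ gives an outcome $y$, and the rule *accepts* (repeats $B$) with some probability $\sigma$. Otherwise $A$ gives an outcome $y'$, and the rule *rejects* (repeats $A$) with some probability $\rho$. Both $\sigma$ and $\rho$ are functions of the last $r$ outcomes. Let $\sigma^*$ and $\rho^*$ be their maxima.

*Case 1: $\rho^*<1/2$.* Cut play into blocks of $r$ rounds, and condition on the past at the start of a block. A prescribed word can be produced at a prescribed late position in the block with probability at least $\kappa^r$. Hence, under either labeling:

- the probability that play ends in the block is between $\kappa^r(\sigma^*+\rho^*)/2$ and $r(\sigma^*+\rho^*)$;
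- the probability that it ends there by acceptance is between $(\kappa/2)^r\sigma^*$ and $r\sigma^*$.

The total probability of acceptance is thus within a factor $e^{O(r)}$ of $\sigma^*/(\sigma^*+\rho^*)$ under both labelings, as required.

*Case 2: $\rho^*\ge1/2$.* Record acceptances without obeying them, and let the rounds continue until rejection. Let $Z$ be the number recorded, so that the probability we want is $P_\theta(Z\ge1)$. From any state, rejection occurs within $r$ further rounds with probability at least $\kappa^r/2$. The expected number of further rounds is therefore at most $\tau=2r\kappa^{-r}$, and

$$P_\theta(Z\ge1)\le E_\theta Z\le(1+\tau)P_\theta(Z\ge1).\tag{4.3}$$

Let $v_i$ be the word of the last $n=r-2$ outcomes after round $i$. Rejection in round $i+1$ depends only on $v_i$ and the two new outcomes. So $(v_i)$ is a Markov chain, killed at rejection, with a substochastic matrix $Q_\theta$. Put $\Gamma_\theta=(I-Q_\theta)^{-1}$. Then

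$$E_\theta Z=b_\theta+\sum_v\Gamma_\theta(v_0,v)\,b_\theta(v).$$

Here $b_\theta$ is the probability of a record in round 1. The term $b_\theta(v)$ is the probability, starting from $v$, of surviving one round and making a record in the next. These involve at most three tosses, so they change by a ratio of at most $\ell^3$ with $\theta$. By (4.3), it remains to prove

$$\Gamma_B(v_0,v)\le\gamma^Me^{O(r)}\,\Gamma_A(v_0,v).\tag{4.4}$$

Drop $\theta$ for the moment. Decomposing walks by loop erasure (see [7], Chapter 9) gives

$$\Gamma(v_0,v)=\sum_\eta Q(\eta)\prod_i\Gamma^{(i)}(\eta_i,\eta_i).$$

The sum is over self-avoiding paths $\eta$ from $v_0$ to $v$, and $Q(\eta)$ is the product of their transition probabilities. The matrix $\Gamma^{(i)}$ is the Green function with $\eta_0,\dots,\eta_{i-1}$ deleted.

By Cramer's rule, the product over $i$ equals $\det(I-Q')/\det(I-Q)$, where $Q'$ is $Q$ with all of $\eta$ deleted. The product is at least 1. Since $-\log\det(I-Q')=\sum_j\operatorname{tr}(Q'^j)/j\ge0$, it is at most $1/\det(I-Q)$.

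Now $Q$ is dominated entrywise by the matrix $\bar Q$ of the chain without killing. That chain forgets its initial word, so a power of $\bar Q$ has identical rows, and the eigenvalues of $\bar Q$ are $1,0,\dots,0$. Hence $\operatorname{tr}Q^j\le1$ for every $j$. Markov's inequality also gives $\operatorname{tr}Q^j\le2^{n-\lfloor j/J\rfloor}$ with $J=\lceil2\tau\rceil$. Using the first bound for $j\le nJ$ and the second beyond,

$$-\log\det(I-Q)=\sum_j\frac{\operatorname{tr}Q^j}j\le\log(nJ)+O(1)=O(r).$$

So, under each labeling, $\Gamma(v_0,v)$ is within a factor $e^{O(r)}$ of $\sum_\eta Q(\eta)$.

Finally, $Q_B(\eta)/Q_A(\eta)=\gamma^D$, where $D$ is the sum of $y-y'$ over the rounds of $\eta$. Put $m=\lfloor n/2\rfloor$, and let $X(v)$ be the sum of $y-y'$ over the last $m$ pairs of letters of $v$. Summing $X$ along $\eta$ counts each round $m$ times, apart from end effects of total size at most $m^2$. Since $\eta$ is self-avoiding,

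$$mD-m^2\le\sum_v\max(X(v),0)=2^{n-2m}\sum_{i>m}(i-m)\binom{2m}i=2^{n-2m}\,\frac m2\binom{2m}m=mM.$$

Thus $D\le M+m$, which proves (4.4). ∎

We may suppose that $\mu\le\kappa^r/4$, since otherwise there is nothing to prove. Let $F_\theta>0$ be the stationary rate of passages from $AA$ to $BB$. It equals the rate of passages from $BB$ to $AA$.

Under labeling $A$, each state $(AA,w)$ has probability at least $\kappa^r-2\mu\ge\kappa^r/2$. Under labeling $B$, these states have total probability at most $\mu$. Hence

$$F_B\le\mu\max_w\phi_B(w)\le\mu\Lambda\max_w\phi_A(w)\le2\kappa^{-r}\mu\Lambda F_A.$$

Interchanging the names of the coins gives $F_A\le2\kappa^{-r}\mu\Lambda F_B$. Therefore $\mu\ge\kappa^r/(2\Lambda)$, and Theorem 2 is proved. ∎

Table I compares three rules. The second and third columns of ratios concern $(2,r)$-rules, in the limit of rare tests. The second comes from (3.2) of [10], and the third from (4.1) and (4.2) above.

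**TABLE I.** *The ratio $(1-\mu)/\mu$ for $p_1=0.6$, $p_2=0.5$*

| $r$ | Best switch rule (Robbins) | Samuels' randomized Robbins rule | Outcome wheel, two coins |
|---|---|---|---|
| 10 | 9.31 | 11.18 | $>10^{4}$ |
| 15 | 28.42 | 34.11 | $>10^{159}$ |
| 20 | 86.74 | 104.08 | $>10^{4277}$ |

## 5. The performance of rules which remember no coin

**The lower bound.** Let $g(w)$ be the probability of choosing $A$. Under either labeling, $r$ stationary outcomes can be coupled with $r$ tosses of the better coin so that they differ with probability at most $r\Delta\mu$. The mean of $g$ is at least $1-\mu$ under labeling $A$, and at most $\mu$ under labeling $B$. Hence $1-2\mu\le2r\Delta\mu$.

For the upper bound, the rule must keep rewriting its opinion into the outcomes, at bounded expected cost each time. It must also be able to find where it wrote it. For large $r$ put

$$m=\lfloor r/5\rfloor,\qquad n=\lceil(\log r)^{12}\rceil,\qquad j_0=\lceil(\log r)^{1/2}\rceil.$$

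For small $r$ use any rule. *Negligible* means $O(r^{-K})$ for every $K$.

**The test.** Given an incumbent, make $n$ pairs of tosses, keeping track of a *leader*, initially $A$. If the leader is the incumbent, toss it twice. Otherwise toss $A$ and then $B$.

The score of a pair is its first outcome minus its second if $A$ leads, and the negative of this if $B$ leads. The leader is replaced as soon as the total score over the $j$ pairs of its reign is at most $-j^{2/3}$. (Such curved boundaries come from tests of power one [9].) The *verdict* is the leader after $n$ pairs. It is a function of the $2n$ outcomes alone.

**LEMMA 2.** *For either incumbent, the verdict is the better coin with probability at least $c>0$. If the incumbent is the better coin, the verdict is wrong with negligible probability, and the expected number of tosses of the worse coin is $O(1)$.*

**Proof.** Let the test run forever. Within a reign the scores are independent and identically distributed. Their mean is 0 if the leader is the incumbent. Otherwise it is $\Delta$ or $-\Delta$, according as the leader is the better or the worse coin.

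If the mean is nonnegative, Hoeffding's inequality bounds the probability that the reign ends at pair $j$ by $\exp(-j^{1/3}/2)$. This is summable. By requiring sufficiently many initial scores to be $+1$, we see that the reign lasts forever with positive probability. This covers every reign of the better coin. Any reign ends at its first pair with probability at least $\kappa^2$, so the first assertion follows.

If the incumbent is the better coin, the worse coin is tossed only in its own reigns. These have mean score $-\Delta$, so their lengths have exponential tails. The number of reigns has a geometric tail, which gives the $O(1)$ bound.

In this case a wrong verdict requires finite reigns of total length at least $n$. Then either there are more than $\sqrt n$ finite reigns, or one of the first $\sqrt n$ has finite length at least $\sqrt n$. This has probability $O(\exp(-cn^{1/6}))$, which is negligible. ∎

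**The rule.** If toss $s$ is a head, put $R_s=0$. If it is a tail, let $R_s$ be the number of consecutive heads just before it, truncated at $n$. A time $s$ is called

- *high* if $R_s\ge j_0$;
- a *signal* if $\max(R_{s-m},\dots,R_s)$ is at least $j_0$ and is attained at $s-m$ or at $s$;
- a *start* if it is a signal and none of the preceding $2n$ times is a signal.

The signals are modeled on the synchronizing sets of Kempa and Kociumaka [6].

The incumbent $I_s$ is the verdict of the latest test whose start lies in $[s-3m,s-2n]$, or $A$ if there is none. After a start $s$, run the test with incumbent $I_s$. Tests do not overlap. Outside tests, toss the current incumbent. All this is determined by the last $4m+5n+1\le r$ outcomes.

**Its performance.** Fix any initial memory and a time $t\ge3r^2$. We show that toss $t+1$ uses the worse coin with probability $O(1/r)$. Generate the outcomes from independent uniform variables $U_s$, so that $U_s\le p_2$ forces a head and $U_s>p_1$ forces a tail.

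*Step 1: starts occur regularly.* Except with negligible probability, the range $[t-2r^2,t]$ contains no $n$ consecutive heads, and each of its intervals of $\lfloor m/4\rfloor$ times contains

- at least $q_1m/8$ tails;
- at least one high time;
- at most $mp_1^{j_0}=o(m/n)$ high times.

The claims about heads and tails are standard. For the second item, a block of $j_0+1$ uniforms forces a high time with probability at least $\kappa^{j_0+1}=r^{-o(1)}$. For the third, a high time requires the preceding $j_0$ uniforms to be at most $p_1$, and the bounded differences inequality applies to the number of such occurrences.

Assume these properties, and consider times after $t-r^2-r$. Every interval $[a,a+m]$ contains a signal. Indeed, if $s$ maximizes $R$ over $[a-m,a+m]$, then $s$ is a signal when $s\ge a$, and $s+m$ is one otherwise.

An interval of $\lfloor m/4\rfloor$ times contains only $o(m/n)$ signals, and so contains $2n$ consecutive non-signals. The next signal is a start. Thus every $2m$ consecutive times contain a start, and the incumbent is always the verdict of the last completed test.

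*Step 2: the incumbent is right.* Starts are stopping times. By Lemma 2, except with negligible probability, one of the first $r$ tests after time $t-r^2$ gives the right verdict, and no test in $[t-r^2,t]$ with the right incumbent gives the wrong verdict. Let $E$ be the event that these statements and those of Step 1 hold. On $E$, the incumbent is the better coin throughout $[t-r^2/2,t]$.

*Step 3: signals have probability $O(1/r)$.* Call a time $i$ *quiet* if

- toss $i$ is a tail and $I_i$ is the better coin;
- $[i-2m,i]$ contains a start;
- neither $[i-2n,i]$ nor $[i-m-2n,i-m+n]$ contains a high time.

Quietness is determined at time $i$. After a quiet time no test is in progress. No signal or change of incumbent can then occur before the next tail or the next $n$ tosses, whichever comes first. So for $j<n$, a quiet time is followed by $j+1$ heads with conditional probability $p_1^{j+1}$.

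Fix $s\in[t-2n,t]$. On $E$, the interval $(s-m,s-3m/4]$ contains at least $c'm$ quiet times, where $c'=q_1/16$, since only $o(m)$ of its tails are excluded. Let $B_j$ be the event that it contains at least $c'm$ quiet times and none of them is followed by $j+1$ heads. The runs following different quiet times are disjoint. Hence, given the past up to $s-m$, the event $B_j$ has probability at most $\exp(-c'mp_1^{j+1})$.

On $E$, if $s$ is a signal with maximum $j$, then $j<n$, the event $B_j$ occurs, and $R_{s-m}=j$ or $R_s=j$. The event $R_{s-m}=j$ is determined by time $s-m$ and has probability at most $p_1^j$. The event $R_s=j$ requires $j$ heads after $B_j$ has been determined, and has conditional probability at most $p_1^j$. Therefore

$$P(s\text{ is a signal})\le P(E^c)+2\sum_{j\ge0}p_1^j\exp(-c'mp_1^{j+1})=O(1/r).$$

*Step 4.* On $E$, the worse coin is used at toss $t+1$ only within a test whose incumbent is the better coin. Let $a_i$ be the probability that the $i$th toss of such a test uses the worse coin. Then

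$$P(\text{toss }t+1\text{ uses the worse coin})\le P(E^c)+\sum_{i=1}^{2n}P(t+1-i\text{ is a signal})\,a_i.$$

By Lemma 2, $\sum a_i=O(1)$, so the right side is $O(1/r)$. This proves Theorem 3. ∎

## 6. Related problems

Three constants remain undetermined:

- the constant multiplying $1/r$ when $k=0$;
- the exponential rate when $k=1$ and $p_1+p_2<1$;
- the constant multiplying $2^r$ when $k\ge3$.

For $k=1$ and $p_1+p_2\ge1$, we have not decided whether a rule that treats the two coins differently can gain part of the factor 4 left by Theorem 1(d). Our results keep $k$ fixed, and do not settle the case $k=r$.

All the rules considered are independent of time. Cover [1] showed that with a clock, memory $r=2$ suffices for loss zero.

## REFERENCES

[1] COVER, T. M. (1968). A note on the two-armed bandit problem with finite memory. *Information and Control* **12** 371–377.

[2] COVER, T. M. and HELLMAN, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Information Theory* **16** 185–195.

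[3] GEIGER, M., ELOY, C. and WYART, M. (2021). How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem. arXiv:2106.08849.

[4] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes.* Wiley, New York.

[5] ISBELL, J. R. (1959). On a problem of Robbins. *Ann. Math. Statist.* **30** 606–610.

[6] KEMPA, D. and KOCIUMAKA, T. (2019). String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. *Proc. 51st ACM Symp. Theory of Computing* 756–767.

[7] LAWLER, G. F. and LIMIC, V. (2010). *Random Walk: A Modern Introduction.* Cambridge Univ. Press.

[8] ROBBINS, H. (1956). A sequential decision problem with a finite memory. *Proc. Nat. Acad. Sci.* **42** 920–923.

[9] ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

[10] SAMUELS, S. M. (1968). Randomized rules for the two-armed-bandit with finite memory. *Ann. Math. Statist.* **39** 2103–2107.

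[11] SAWADA, J., WILLIAMS, A. and WONG, D. (2013). Universal cycles for weight-range binary strings. *Combinatorial Algorithms*, Lecture Notes in Computer Science **8288** 388–401.

[12] SMITH, C. V. and PYKE, R. (1965). The Robbins–Isbell two-armed-bandit problem with finite memory. *Ann. Math. Statist.* **36** 1375–1386.
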